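# Inference on the Distance Coefficient in Dyadic Regressions with Spatially Dependent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-effect dyadic regressions in which the same geography generates both the regressors and the dependence between nodes. With $n$ nodes, the least squares coefficient on log distance fluctuates on the scale $1/n$, generally with a non-Gaussian limit. Interactions between neighboring nodes can also bias it on the larger scale $(\log n)/n$. Whenever this bias is present, the max jackknife-subsampling interval has coverage tending to zero under every admissible tuning. Permuting tiles of the map gives an interval with uniformly asymptotically exact coverage and length of the optimal order $1/n$. We also determine the minimax risk, up to constants, for every deterministic design and sample size. For power-law distance decay, this yields four regimes, and least squares is not rate optimal in any regime that permits consistent estimation.

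## 1 Introduction

Gravity regressions relate trade, migration, or commuting between two places to the distance separating them, with a fixed effect for each place (Head and Mayer, 2014). The distance coefficient is meant to measure the cost of separation. Nearby places, however, also have similar industries and populations, and similar places may interact more for reasons unrelated to that cost. Geography therefore enters twice: it determines the regressor, and it determines which unobserved characteristics are dependent.

Hounyo, Lin, and Song (2026a), henceforth HLS, provide a framework for the second role. Their dyads are generated by a mixing field of node variables. Their max jackknife-subsampling (MJS) interval is valid in nondegenerate and degenerate cases, provided the regressors are generated by the same stationary field. Distance is not such a regressor. HLS accordingly caution that their assumptions do not cover their commuting application, whose main parameter is the coefficient on log distance.

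This paper asks what can be learned about that coefficient when both roles are present. We retain the HLS model for the disturbances and let the regressors be fixed functions of the locations.

Our first result is the limit theory for least squares. With node effects, a deterministic regressor removes the first-order node contribution exactly, so degeneracy holds under every law in the model. The centered estimator has a Gaussian limit only if the long-run node interaction vanishes. In addition, the interaction can have a nonzero mean for neighboring nodes, where demeaned log distance is largest in magnitude. The resulting bias exceeds the standard deviation by a factor of order $\log n$.

The second result gives a necessary and sufficient condition for validity of MJS with log distance. A single constant $\kappa$, the summed mean interaction between a node and all other nodes, decides the matter. If $\kappa=0$, MJS has at least nominal asymptotic coverage. Otherwise, its coverage tends to zero. The jackknife does not measure the bias, and a subsample reproduces only the logarithm of its own size.

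The third result is a valid procedure. We divide the map into square tiles, permute them, and use the difference between the original and permuted regressors as an instrument. The permutation preserves almost all pairs of neighbors, so their contribution to the bias cancels. Order statistics of the resulting estimates form an interval with uniformly asymptotically exact coverage. No variance, bias, or interaction spectrum is estimated.

The fourth result covers arbitrary deterministic regressors. A convex program gives the minimax risk and the shortest worst-case length of a valid interval, up to constants that do not depend on the design or sample size. For the regressor $d_{ij}^{-p}$, the rate changes at $p=1$ and again when $p$ reaches the mixing exponent. Between these values, least squares can be inconsistent although a polynomial rate is attainable.

Two lines of work are closest. The first concerns degenerate arrays. Besides HLS, it includes Menzel (2021), the dyadic multiplier bootstrap of Hounyo, Lin, and Song (2026b), and the panel bootstraps of Hounyo and Lin (2026). The last paper allows spatial dependence, but its unit and time effects are independent of each other. Its interaction therefore has mean zero in every cell, and the bias studied here cannot arise. For two-way clustered means, Hounyo, Lin, Song, and Wang (2026) show that uniformly exact coverage entails a loss in rate. There is no such loss in our problem, because the design guarantees degeneracy.

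The second line concerns permutation inference with fixed dyadic regressors, beginning with Mantel (1967). Guo, Toulis, and Wang (2026) obtain finite-sample validity under exchangeability or sign symmetry of the errors. Spatial node dependence generally violates both conditions. Guillot and Rousset (2013) document the failure of Mantel tests under spatial autocorrelation.

Several tools come from earlier work. Non-Gaussian limits for weighted degenerate statistics appear in O'Neil and Redner (1993), Major (1994), and Zhou (2014); see also Leucht (2012). Our covariance bounds use the decoupling argument of Yoshihara (1976) and HLS. Block permutation is used for dependent data by Kirch (2007), and recentering an instrument by permutation recalls Borusyak and Hull (2023). The minimax upper bound follows the duality approach of Donoho (1994) and Armstrong and Kolesár (2018). The lower bound uses a contamination device from Chen, Gao, and Ren (2018), which we realize within a stationary mixing node field. Graham, Niu, and Powell (2020) and Huang (2026) give minimax results for the different problems of nonparametric dyadic regression and unit-level spatial confounding.

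Section 2 sets out the model, and Section 3 defines the two intervals. Section 4 contains the asymptotic results, Section 5 the minimax analysis, and Section 6 concluding remarks. The appendices give the proofs.

## 2 Dyadic Model with Geographic Regressors

### 2.1 Model and dependence

The $n=N^2$ nodes occupy the sites $s_i$ of $\Lambda_n=\{1,\ldots,N\}^2$. Write $|\cdot|$ for the Euclidean norm and $d_{ij}=|s_i-s_j|$. For every pair $i<j$, we observe

$$
y_{ij}=x_{ij}^\top\beta+\alpha_i+\alpha_j+u_{ij}. \tag{1}
$$

The regressors $x_{ij}\in\mathbb R^K$ are deterministic and may depend on $n$. The node effects are unrestricted. The target is $a^\top\beta$ for a fixed $a\ne0$.

**Assumption 1 (Disturbances).** The disturbances satisfy $u_{ij}=U(Z_i,Z_j,\varepsilon_{ij})$, where $Z_i=Z(s_i)$ takes values in a standard Borel space. The measurable function $U$ is symmetric in its first two arguments, and $|U|\le1$. The shocks $\varepsilon_{ij}$ are i.i.d. and independent of the field $Z$.

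**Assumption 2 (Spatial mixing).** The field $\{Z(s):s\in\mathbb Z^2\}$ is strictly stationary. For finite disjoint sets $A$ and $B$, the total variation distance between the law of $(Z_A,Z_B)$ and the product of its marginals is at most

$$
C_0|A||B|\,\rho(\operatorname{dist}(A,B)),\qquad \rho(t)=(1+t)^{-\mathfrak d},
$$

where $C_0\ge1$ and $\mathfrak d>4$.

Let $\mathcal P$ collect all laws satisfying these assumptions with given $(C_0,\mathfrak d)$. The bound of one is a choice of scale, and unbounded additive node components can be placed in $\alpha_i$. The fixed-effect analysis of HLS also assumes bounded demeaned disturbances. It requires geometric mixing and, for the non-Gaussian limit, finite-dimensional interactions. We need neither of these last two conditions.

All dyadic arrays are taken to be symmetric with zero diagonal. With row sums $x_{i+}=\sum_jx_{ij}$ and total $x_{++}=\sum_ix_{i+}$, the within transformation and the least squares estimator are

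$$
\ddot x_{ij}=x_{ij}-\frac{x_{i+}+x_{j+}}{n-2}+\frac{x_{++}}{(n-1)(n-2)},
\qquad
\widehat\beta=\Big(\sum_{i<j}\ddot x_{ij}\ddot x_{ij}^\top\Big)^{-1}\sum_{i<j}\ddot x_{ij}y_{ij}. \tag{2}
$$

### 2.2 Geographic regressors

Divide $I=[0,1]^2$ into $N\times N$ equal cells, one for each node. An array then defines a step function on $I\times I$. For a function $v$ on $I\times I$, let

$$
v^\circ(s,t)=v(s,t)-\int v(s,t')\,dt'-\int v(s',t)\,ds'+\iint v.
$$

**Assumption 3 (Design).** The dimension $K$ is fixed. The regressor step functions converge in $L^2(I\times I)$ to $x_\infty$, and $Q=\iint x_\infty^\circ x_\infty^{\circ\top}$ is positive definite.

The leading example is $\log(d_{ij}/N)$, which gives the same regression as $\log d_{ij}$. Other examples are $(d_{ij}/N)^{-p}$ for $0<p<1$ and same-region indicators for a fixed nontrivial partition of $I$ into polygons. Section 5 dispenses with this assumption.

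### 2.3 Why the geography of the regressor matters

Let $F$ be the law of $Z(0)$ and $\overline U(z,z')=E\,U(z,z',\varepsilon_{12})$. Define

$$
\mu=\iint\overline U\,dF\,dF,\qquad
\gamma(z)=\int\overline U(z,z')\,dF(z')-\mu,
$$

$$
\xi(z,z')=\overline U(z,z')-\mu-\gamma(z)-\gamma(z'),\qquad
\zeta_{ij}=u_{ij}-\overline U(Z_i,Z_j).
$$

Put $u_{ij}^\circ=\xi(Z_i,Z_j)+\zeta_{ij}$. Every array $w$ with zero row sums satisfies

$$
\sum_{i<j}w_{ij}(\alpha_i+\alpha_j+u_{ij})=\sum_{i<j}w_{ij}u_{ij}^\circ. \tag{3}
$$

This applies to $\ddot x$. Hence the node projection $\gamma$ never enters $\widehat\beta$.

The interaction $\xi$ has mean zero for independent nodes, but not necessarily for nearby ones. Define

$$
m(h)=E\,\xi(Z(0),Z(h))\quad(h\ne0),\qquad \kappa=\sum_{h\ne0}m(h). \tag{4}
$$

The function $m$ is even, and Lemma 1 gives $|m(h)|\le C\rho(|h|)$. Distance is not an argument of $U$, so $\beta$ measures its effect with node characteristics held fixed. The function $m$ is the apparent distance effect caused by dependence between those characteristics. The baseline moment condition of HLS forces $m=0$, but their fixed-effect assumptions do not.

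**Example.** Let $Z(s)$ be the sign of a finite Gaussian moving average with at least two weights, all positive, and let $u_{ij}=Z_iZ_j$. Places of the same type interact more, and neighbors tend to have the same type. Then $m(h)=E[Z(0)Z(h)]$ and $\kappa>0$.

For neighboring nodes, demeaned log distance is about $-\log N$. These dyads contribute about $-\frac12\kappa n\log N$ to the score in (2), whose standard deviation is $O(n)$. Thus a vanishing fraction of the dyads can dominate the estimation error.

## 3 Subsampling and Permutation Intervals

### 3.1 The MJS interval

We recall the HLS procedure for a scalar regressor. Let $B_\ell=\{i:d_{i\ell}\le L\}$. Obtain $\widehat\beta_{-\ell}$ by deleting the nodes in $B_\ell$ and refitting (1). With $S=\sum_{i<j}\ddot x_{ij}^2$ and full-sample residuals $\widehat u_{ij}$, the corrected jackknife variance is

$$
\widehat V=\sum_{\ell=1}^n\frac{(\widehat\beta_{-\ell}-\widehat\beta)^2}{|B_\ell|}
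-\frac1{S^2}\sum_{i<j}(K^\cup_{ij}-1)\ddot x_{ij}^2\widehat u_{ij}^2, \tag{5}
$$

where $K^\cup_{ij}=\sum_\ell|B_\ell|^{-1}\mathbf 1\{i\in B_\ell\text{ or }j\in B_\ell\}$.

Next, refit (1) in each $q\times q$ square contained in $\Lambda_n$, obtaining $\widehat\beta_{\ell,q}$. Let $\widehat c_{1-\alpha}$ be the empirical $(1-\alpha)$ quantile of $q^2|\widehat\beta_{\ell,q}-\widehat\beta|$. The interval is

$$
C^{\mathrm{MJS}}=\widehat\beta\pm\max\Big\{z_{1-\alpha/2}\sqrt{\max(\widehat V,0)},\ \widehat c_{1-\alpha}/n\Big\}.
$$

The deterministic tuning sequences are *admissible* if they satisfy the HLS conditions $L\to\infty$, $L^6/n\to0$, $q\to\infty$, and $q/N\to0$.

### 3.2 The tile permutation interval

Starting from one corner, divide the lattice into $\lfloor N/b\rfloor^2$ tiles of side $b$ and a leftover strip. A *tile permutation* $\pi$ rearranges the tiles by translation and fixes every node in the strip. Write $w^\pi_{ij}=w_{\pi(i)\pi(j)}$.

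Draw $R$ independent uniform tile permutations $\pi_1,\ldots,\pi_R$, independently of the data. For each one, compute the instrumental variables estimate

$$
\widehat\beta_r=\Big\{\sum_{i<j}(\ddot x_{ij}-\ddot x_{ij}^{\pi_r})\ddot x_{ij}^\top\Big\}^{-1}
\sum_{i<j}(\ddot x_{ij}-\ddot x_{ij}^{\pi_r})y_{ij}, \tag{6}
$$

using a generalized inverse if necessary. Choose $R$ so that $k=\alpha(R+1)/2$ is a positive integer. The *tile permutation interval* $C^{\mathrm{TP}}$ runs from the $k$th smallest to the $k$th largest of $a^\top\widehat\beta_1,\ldots,a^\top\widehat\beta_R$. For a 95% interval, one may take $R=999$ and $k=25$.

**Assumption 4 (Tile size).** With $H_n=\max_{i,j}|x_{ij}|$, the tile side satisfies $b/N\to0$ and $(H_n+N^{4/\mathfrak d})/b\to0$.

For $\log(d_{ij}/N)$, we have $H_n=O(\log N)$. The choice $b=\lfloor\sqrt N\rfloor$ then works whenever $\mathfrak d>8$, which includes every mixing rate allowed by HLS in the plane.

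## 4 Asymptotic Results

### 4.1 Limit distribution and logarithmic bias

On bounded functions centered under $F$, define the long-run inner product

$$
\langle f,f'\rangle_{\mathcal H}=\sum_{h\in\mathbb Z^2}E[f(Z(0))f'(Z(h))],
$$

and let $\mathcal H$ be the resulting Hilbert space. Lemma 4 shows that $\xi$ determines a symmetric Hilbert-Schmidt operator on $\mathcal H$. Denote its eigenvalues by $\lambda_l$. If $\xi(z,z')=f(z)^\top Bf(z')$ for a bounded centered vector $f$, the nonzero eigenvalues are those of $B\Omega_f$, where $\Omega_f$ is the long-run covariance of $f$.

Let $\tau_j$ be the eigenvalues of the kernel $g=a^\top Q^{-1}x_\infty^\circ$, so that $\|g\|^2=\sum_j\tau_j^2=a^\top Q^{-1}a$. Put

$$
\sigma^2=\iint\operatorname{Var}\{U(z,z',\varepsilon_{12})\}\,dF(z)\,dF(z').
$$

With independent standard normal variables $G_0$ and $G_{jl}$, define

$$
W=\sum_{j,l}\tau_j\lambda_l(G_{jl}^2-1)+\sqrt2\,\sigma\|g\|\,G_0. \tag{7}
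$$

**Theorem 1 (Least squares).** *Suppose Assumptions 1–3 hold.*

*(i) We have $n\,a^\top(\widehat\beta-E\widehat\beta)\Rightarrow W$. The limit is Gaussian if and only if every $\lambda_l$ is zero.*

*(ii) If log distance is the only regressor and $a=1$, then*

$$
n(\widehat\beta-\beta)+\frac{\kappa}{2Q}\log n\ \Rightarrow\ W+\frac1Q\sum_{h\ne0}m(h)(\log|h|-c_I),
$$

*where $c_I=\iint_{I\times I}\log|s-t|\,ds\,dt$.*

The design and the node field enter (7) through separate spectra. In the example, $\lambda_1=1+\kappa$, so the limit is non-Gaussian. The bias is negative, meaning that least squares overstates distance decay.

### 4.2 Coverage of the MJS interval

**Theorem 2 (A dichotomy for MJS).** *Suppose Assumptions 1–2 hold, log distance is the only regressor, and the tuning is admissible. Let $0<\alpha<1$.*

*(i) If $\kappa\ne0$, then $P(\beta\in C^{\mathrm{MJS}})\to0$.*

*(ii) If $\kappa=0$ and $\operatorname{Var}(W)>0$, then $\liminf_nP(\beta\in C^{\mathrm{MJS}})\ge1-\alpha$.*

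On the $n$ scale, the full-sample bias is proportional to $\log N$, while subsampling recovers at most the corresponding multiple of $\log q$. The requirement $q/N\to0$ forces the difference to diverge. Part (i) applies even to the example, which has finite dependence range and a rank-one interaction. It does not contradict the theorems of HLS, which exclude this regressor.

### 4.3 Uniform coverage by tile permutation

**Theorem 3 (Tile permutation).** *Suppose Assumptions 1–4 hold and $R$ is fixed.*

*(i) For every $\sigma_0>0$,*

$$
\sup_{P\in\mathcal P:\ \sigma\ge\sigma_0}\big|P(a^\top\beta\in C^{\mathrm{TP}})-(1-\alpha)\big|\to0.
$$

*The length of $C^{\mathrm{TP}}$ is $O_p(n^{-1})$ uniformly over $\mathcal P$.*

*(ii) For each $P\in\mathcal P$, with independent copies $W_0,\ldots,W_R$ of $W$,*

$$
\big(n\,a^\top(\widehat\beta_r-\beta)\big)_{r=1}^R\Rightarrow(W_0-W_r)_{r=1}^R.
$$

By part (ii), the scaled length converges to the distance between two order statistics of $W_1,\ldots,W_R$. When $\sigma>0$ and $R$ is subsequently increased, this approaches the length of the infeasible equal-tailed interval that uses the true bias and the true law of $W$. Similarly, the average of the $a^\top\widehat\beta_r$ has a centered limit with variance $(1+1/R)\operatorname{Var}(W)$. Removing the bias thus has an arbitrarily small first-order cost.

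Bounded controls that are symmetric functions of the node variables and the dyad shock can also be included. Subtract their contribution from $y_{ij}$ using any consistent coefficient estimate. The proof shows that applying (6) to such a control gives $O_p(n^{-1})$. The preliminary estimate therefore changes $\widehat\beta_r$ by $o_p(n^{-1})$.

## 5 Optimal Rates for Arbitrary Regressors

Steep distance decay and contiguity indicators concentrate their variation on neighboring dyads and fall outside Assumption 3. We now allow any deterministic design for which $\sum_{i<j}\ddot x_{ij}\ddot x_{ij}^\top$ is nonsingular.

Let $\mathcal M$ contain the even functions on $\mathbb Z^2\setminus\{0\}$ with $|m(h)|\le\rho(|h|)$. Define

$$
\delta_n=\max\Big\{a^\top t:\ \sum_{i<j}\big[x_{ij}^\top t-c_i-c_j-m(s_j-s_i)\big]^2\le1
\text{ for some }c\in\mathbb R^n,\ m\in\mathcal M\Big\}. \tag{8}
$$

This is the largest change in the target that node effects and dependence between neighbors can imitate, up to a residual of unit norm.

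For an array $w$, let $w[h]$ be its sum over dyads with displacement $\pm h$. Put

$$
\Psi(w)=\Big(\sum_{i<j}w_{ij}^2\Big)^{1/2}+\frac12\sum_{h\ne0}\rho(|h|)\,|w[h]|.
$$

Call $w$ *feasible* if its row sums are zero and $\sum_{i<j}w_{ij}x_{ij}=a$.

**Theorem 4 (Minimax risk for every design).** *We have $\delta_n=\min\{\Psi(w):w\text{ feasible}\}$. There are positive constants $c$ and $C$, depending only on $(C_0,\mathfrak d)$, such that*

$$
c\,\delta_n\le\inf_{\widehat\theta}\ \sup_{P\in\mathcal P,\ \beta,\ (\alpha_i)}
\big\{E(\widehat\theta-a^\top\beta)^2\big\}^{1/2}\le C\,\delta_n.
$$

*The infimum is over all estimators. The upper bound is attained by $\sum_{i<j}w_{ij}y_{ij}$ with minimizing weights. For $\alpha<1/2$, the smallest worst-case expected length of an interval with coverage at least $1-\alpha$ obeys the same bounds, with constants that also depend on $\alpha$.*

The lower bound rests on a simple mechanism. Two places occasionally share a trait, such as an employer, that no other place has. Assumption 2 allows this to happen with probability $\rho(d_{ij})$, which is enough to imitate a fixed multiple of any function in $\mathcal M$.

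**Corollary 1 (Distance decay).** *For a single regressor and large $N$, root mean squared errors have the following orders. Constants may depend on $p$.*

| Regressor | Minimax rate | Lower bound on worst-case error of least squares |
|---|---|---|
| $\log d_{ij}$ | $n^{-1}$ | $n^{-1}\log n$ |
| $d_{ij}^{-p}$, $0<p<1$ | $n^{-1+p/2}$ | $n^{-1+p}$ |
| $d_{ij}^{-1}$ | $(n\log n)^{-1/2}$ | $1/\log n$ |
| $d_{ij}^{-p}$, $1<p<\mathfrak d$ | $n^{-(\mathfrak d-p)/\{2(\mathfrak d-1)\}}$ | $1$ |
| $d_{ij}^{-p}$, $p\ge\mathfrak d$ | $1$ | $1$ |

In the first four rows, an optimal estimator can ignore all dyads closer than $N^{1/(\mathfrak d-1)}$. This radius does not depend on $p$. In the first two rows, the tile permutation interval has length of the optimal order. For the second row, apply Theorem 3 to $(d_{ij}/N)^{-p}$ and rescale.

## 6 Conclusion

When geography determines both the regressor and the dependence, adjusting standard errors is not enough. Dependence between neighboring nodes can shift the log-distance coefficient by more than its sampling variation, and subsampling understates the shift. Tile permutation removes it and gives uniformly exact asymptotic coverage at the optimal rate. For general designs, attainable precision depends on how closely the regressor can be imitated by a function that decays at the mixing rate.

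The analysis assumes a stationary field and a disturbance kernel that does not depend directly on location. It therefore excludes node-specific distance slopes and direct distance-dependent heteroskedasticity. For $p\ge1$, the rate-optimal interval uses the constants of the class and need not be exact. We have not studied finite-sample performance, and we make no claim about the value of $\kappa$ in the HLS application.

## Appendix A: Proofs of Main Theorems

For arrays $v$ and $w$, write

$$
\langle v,w\rangle_n=\frac1{n^2}\sum_{i\ne j}v_{ij}w_{ij},\qquad
T_n(w)=\frac1n\sum_{i\ne j}w_{ij}u^\circ_{ij},\qquad
\mathcal B_n(w)=\frac1n\sum_{i\ne j}w_{ij}m(s_j-s_i).
$$

Thus $\|w\|_n$ is the $L^2$ norm of the step function, and $\mathcal B_n(w)=ET_n(w)$ for deterministic $w$. Let $Q_n=n^{-2}\sum_{i\ne j}\ddot x_{ij}\ddot x_{ij}^\top$ and $w_n=a^\top Q_n^{-1}\ddot x$. Under Assumption 3, equation (3) and Lemma 2 give

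$$
n\,a^\top(\widehat\beta-\beta)=T_n(w_n),\qquad w_n\to g\text{ in }L^2,\qquad \max_{i,j}|w_{n,ij}|\le CH_n. \tag{9}
$$

To *decouple* two sets of nodes is to replace their joint law by the product of the two marginal laws, at the total variation cost in Assumption 2. We use two facts about tiles of any side $b\le N$.

**(F1)** Call the tiles and the leftover strip *pieces*. At most $Cn|h|/b$ pairs $(s,s+h)$ in $\Lambda_n$ have endpoints in different pieces. Indeed, there are at most $2N/b$ dividing lines, each crossed by at most $N|h|$ such pairs.

**(F2)** For an integer $\Delta<b$, call the lower-left square of side $b-\Delta$ in a tile its *core*. The fraction of nodes outside the cores is at most $C(\Delta/b+b/N)$. Decoupling the cores successively shows that their joint law is within total variation $C_0n^2\rho(\Delta)$ of the law under which they are i.i.d. This distance vanishes if $N^{4/\mathfrak d}/\Delta\to0$.

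### A.1 Proof of Theorem 1

*Step 1: Obtain the centered limit.* Apply Lemma 4 with $R=0$ to (9). The fourth cumulant of $W$ is $48\sum_j\tau_j^4\sum_l\lambda_l^4$. Since $g\ne0$, it vanishes only if all $\lambda_l$ vanish, in which case $W$ is Gaussian.

*Step 2: Compute the bias.* For log distance, (2) gives

$$
\ddot x_{ij}=\log d_{ij}-\log N-c_i-c_j,
$$

where the $c_i$ are uniformly bounded by Lemma 2. Since $\sum_{i\ne j}\ddot x_{ij}=0$, we have $2n^{-1}\sum_ic_i\to c_I$.

Group the terms of $\mathcal B_n(\ddot x)$ by displacement $h$. The fraction of sites $s$ with $s+h\notin\Lambda_n$ is at most $2|h|/N$. Replacing each restricted average over sites by the full average changes the sum by at most

$$
\frac CN\sum_{h\ne0}|h|\,(1+\log N+\log|h|)\,\rho(|h|)=O\Big(\frac{\log N}N\Big).
$$

Therefore

$$
\mathcal B_n(\ddot x)=-\kappa\log N+\sum_{h\ne0}m(h)(\log|h|-c_I)+o(1). \tag{10}
$$

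Divide by $Q_n=Q+O(N^{-1}\log N)$, using Lemma 2, and note that $\log N=\frac12\log n$. ∎

### A.2 Proof of Theorem 2

*Step 1: Show that $\widehat V=O_p(n^{-2})$.* Let $\ddot x^{(\ell)}$ be the within-transformed regressor after deleting $B_\ell$, extended by zero to the deleted dyads. Let $S_\ell$ be its sum of squares, and put $n_\ell=|B_\ell|\asymp L^2$. Admissibility gives $n_\ell\log^2n=o(n)$.

The array $\ddot x^{(\ell)}$ is also the within transformation of the restriction of $\ddot x$. That restriction has row sums $O(n_\ell\log n)$. By (2), on retained dyads,

$$
|\ddot x^{(\ell)}_{ij}-\ddot x_{ij}|\le Cn_\ell(\log n)/n.
$$

Orthogonality and the bound $\sum_j\ddot x_{ij}^2\le Cn$ from Lemma 2 yield

$$
0\le S-S_\ell=\sum_{\text{deleted}}\ddot x_{ij}^2+\sum_{\text{retained}}(\ddot x_{ij}-\ddot x_{ij}^{(\ell)})^2\le Cnn_\ell.
$$

In particular, $S_\ell\asymp S\asymp n^2$.

Set $v=\ddot x^{(\ell)}/S_\ell-\ddot x/S$, so that $\widehat\beta_{-\ell}-\widehat\beta=\sum_{i<j}v_{ij}u_{ij}^\circ$. Since $\sum_{i<j}\ddot x^{(\ell)}_{ij}\ddot x_{ij}=S_\ell$,

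$$
\sum_{i<j}v_{ij}^2=S_\ell^{-1}-S^{-1}\le Cn_\ell/n^3.
$$

On deleted dyads, $|v_{ij}|\le Cn^{-2}\log n$, and the sum of $\rho(d_{ij})$ is at most $Cn_\ell$. On retained dyads, $|v_{ij}|\le Cn_\ell n^{-3}\log n$, and that sum is at most $Cn$. Lemma 1(i) now gives

$$
E(\widehat\beta_{-\ell}-\widehat\beta)^2\le C\frac{n_\ell}{n^3}+C\frac{n_\ell^2\log^2n}{n^4}\le C\frac{n_\ell}{n^3}.
$$

The first term in (5) is thus $O_p(n^{-2})$. For the second, $K^\cup_{ij}$ is bounded because each node belongs to $O(L^2)$ neighborhoods. Also,

$$
\max_{i,j}|\widehat u_{ij}|\le C+C|\widehat\beta-\beta|\log n=O_p(1).
$$

The second term is therefore $O_p(S^{-1})=O_p(n^{-2})$.

*Step 2: Bound the subsampling quantile when $\kappa\ne0$.* Put $A_N=(\kappa/Q)\log N$ and write

$$
N^2(\widehat\beta-\beta)=-A_N+e,\qquad q^2(\widehat\beta_{\ell,q}-\beta)=-A_q+e_\ell.
$$

By stationarity, each subsample estimator has the law of the full-sample estimator with $N=q$. Lemmas 1–2 and (10) show that $e$ and the $e_\ell$ have uniformly bounded second moments.

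The function $t^{-2}\log t$ is decreasing for $t\ge2$. Hence $|A_q-(q/N)^2A_N|\le|A_q|$, and

$$
q^2|\widehat\beta_{\ell,q}-\widehat\beta|\le|A_q|+|e_\ell|+|e|.
$$

The empirical $(1-\alpha)$ quantile of the $|e_\ell|$ is at most their average divided by $\alpha$. It follows that $\widehat c_{1-\alpha}\le|A_q|+O_p(1)$, so

$$
n|\widehat\beta-\beta|-\widehat c_{1-\alpha}\ge\frac{|\kappa|}Q\log\frac Nq-O_p(1)\to^P\infty.
$$

Step 1 shows that $n|\widehat\beta-\beta|$ also dominates the scaled jackknife half-width. This proves (i).

*Step 3: Establish coverage when $\kappa=0$.* We follow the subsampling argument of HLS. By Theorem 1(ii), $n|\widehat\beta-\beta|$ and $q^2|\widehat\beta_{\ell,q}-\beta|$ have the same limit. Its distribution function is continuous, because $W$ has an independent nondegenerate normal or chi-squared summand.

Consider the indicators $\mathbf 1\{q^2|\widehat\beta_{\ell,q}-\beta|\le t\}$. Each square has at most $Cq^2$ others within distance $q$. Squares at distance $D\ge q$ use disjoint dyad shocks, so decoupling bounds the covariance of their indicators by $Cq^4\rho(D)$. The average indicator therefore has variance at most

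$$
\frac Cn\Big\{q^2+q^4\sum_{D\ge q}D\rho(D)\Big\}\le\frac{Cq^2}n\to0.
$$

Replacing $\beta$ by $\widehat\beta$ changes every subsample statistic by at most $q^2|\widehat\beta-\beta|=o_p(1)$. The subsampling distribution function thus converges in probability to the continuous limit.

For small $\eta>0$, it follows that $\widehat c_{1-\alpha}$ exceeds the limiting $(1-\alpha-\eta)$ quantile with probability tending to one. The lower limit of the coverage is at least $1-\alpha-\eta$. Let $\eta\downarrow0$. ∎

### A.3 Proof of Theorem 3

Let $\pi_0$ be the identity and $T_r=T_n(w_n^{\pi_r})$. Except for the pointwise limit in Step 2, we work along an arbitrary sequence of laws in $\mathcal P$.

*Step 1: Cancel the bias.* A tile permutation acts bijectively on ordered pairs whose endpoints lie in the same piece, and it preserves their displacements. These pairs make identical total contributions to $\mathcal B_n(w^\pi)$ and $\mathcal B_n(w)$. By (F1), every array $w$ satisfies

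$$
|\mathcal B_n(w^\pi)-\mathcal B_n(w)|\le\frac{C\max|w_{ij}|}b\sum_h|h|\rho(|h|)\le\frac{C\max|w_{ij}|}b. \tag{11}
$$

*Step 2: Expand the estimates.* The instrument in (6) has zero row sums. By (3),

$$
n(\widehat\beta_r-\beta)=(Q_n-\Gamma_r)^{-1}\{T_n(\ddot x)-T_n(\ddot x^{\pi_r})\},
\qquad
\Gamma_r=\frac1{n^2}\sum_{i\ne j}\ddot x_{ij}^{\pi_r}\ddot x_{ij}^\top,
$$

whenever the inverse exists. Lemma 4(i) gives $\Gamma_r\to^P0$, a statement that involves only the design and the permutations. The vector in braces is $O_p(1)$ by (11) and Lemma 1(i). Consequently,

$$
n\,a^\top(\widehat\beta_r-\beta)=T_0-T_r+o_p(1)=O_p(1). \tag{12}
$$

This proves the uniform length bound. For a fixed law, (11), (12), and Lemma 4(ii) prove part (ii).

*Step 3: Approximate by exchangeable statistics.* Choose $\Delta$ with $N^{4/\mathfrak d}/\Delta\to0$ and $\Delta/b\to0$. Let $w_n^c$ equal $w_n$ when both endpoints belong to the union of the cores, and zero otherwise. The omitted set has vanishing measure and $w_n$ converges in $L^2$, so $\|w_n-w_n^c\|_n\to0$.

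Put $T_r^c=T_n((w_n^c)^{\pi_r})$. Applying Lemma 1(i) and (11) to $w_n-w_n^c$ gives

$$
T_0-T_r=T_0^c-T_r^c+o_p(1). \tag{13}
$$

Tile permutations preserve the union of the cores, so the $T_r^c$ depend only on core nodes. If the cores were i.i.d., their disturbance array would be invariant in law under every tile permutation. We could then replace each $\pi_r$ by $\pi_r\pi'$, with an independent uniform $\pi'$, without changing the joint law of the statistics. The permutations $\pi_0\pi',\ldots,\pi_R\pi'$ are i.i.d., so the statistics would be exchangeable, as in Hemerik and Goeman (2018). By (F2), their actual joint law is within $o(1)$ in total variation of an exchangeable law.

*Step 4: Exclude near ties.* Suppose now that $\sigma\ge\sigma_0$ along the sequence. Fix $r\ge1$ and let $v=w_n-w_n^{\pi_r}$. Lemma 4(i) gives $\|v\|_n^2\to^P2\|g\|^2$.

Given the field and the permutations, $T_0-T_r$ is a constant plus $(2/n)\sum_{i<j}v_{ij}\zeta_{ij}$. The summands are independent, centered, and bounded by $CH_n/n\to0$. Their total variance is

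$$
V_n=\frac2{n^2}\sum_{i\ne j}v_{ij}^2\,\varsigma(Z_i,Z_j),\qquad
\varsigma(z,z')=\operatorname{Var}\{U(z,z',\varepsilon_{12})\}\le1.
$$

The step functions $v^2$ are uniformly integrable over $n$ and the permutations, since $w_n$ converges in $L^2$. For a sufficiently large fixed $M$, therefore,

$$
n^{-2}\sum_{i\ne j}\min(v_{ij}^2,M)\ge\|g\|^2
$$

with probability tending to one. Lemma 1(iii) yields $V_n\ge2\sigma_0^2\|g\|^2-o_p(1)$. The conditional Berry-Esseen inequality now implies, for every $\eta>0$,

$$
\limsup_nP(|T_0-T_r|\le\eta)\le\frac{C\eta}{\sigma_0\|g\|}. \tag{14}
$$

*Step 5: Count ranks.* By (12)–(14), with probability tending to one, $a^\top(\widehat\beta_r-\beta)$ and $T_0^c-T_r^c$ are nonzero and have the same sign for every $r$. Step 3 shows that the number of estimates below $a^\top\beta$ is asymptotically uniform on $\{0,\ldots,R\}$. The interval covers when this number lies between $k$ and $R-k$. Its coverage therefore tends to

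$$
\frac{R-2k+1}{R+1}=1-\alpha.
$$

The sequence of laws was arbitrary, so the convergence is uniform. ∎

### A.4 Proof of Theorem 4

*Step 1: Establish duality.* Let $\mathcal K$ contain the arrays $m(s_j-s_i)+e_{ij}$ with $m\in\mathcal M$ and $\sum_{i<j}e_{ij}^2\le1$. This set is compact, convex, and symmetric, with nonempty interior. It is therefore the unit ball of a norm, whose dual norm is $\Psi$.

On the subspace of arrays $x_{ij}^\top t-c_i-c_j$, the functional $a^\top t$ is well defined by the rank condition. By (8), its norm is $\delta_n$. Its linear extensions to all arrays are exactly the feasible weights. The Hahn-Banach theorem gives $\min\Psi(w)=\delta_n$.

*Step 2: Prove the upper bounds.* For feasible $w$, the estimation error is $\sum_{i<j}w_{ij}u_{ij}^\circ$. Its mean is $\frac12\sum_{h\ne0}m(h)w[h]$, with $m$ as in (4). By Lemma 1(i), its root mean square is at most $C\Psi(w)$. Markov's inequality gives a valid interval of half-width $C\Psi(w)/\sqrt\alpha$.

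*Step 3: Construct matching densities.* Let $f(v)=3(1-2|v|)_+^2$. This is a symmetric unimodal density with $\int\{(\sqrt f)'\}^2=12$. For $|\theta|\le1/3$, put

$$
\omega_\theta=\int\{f(v-\theta)-f(v)\}_+\,dv\le3|\theta|,\qquad
f_\theta(v)=\frac{\max\{f(v),f(v-\theta)\}}{1+\omega_\theta}.
$$

The density $f_\theta$ is supported in $[-1,1]$ and has mean $\theta/2$. It satisfies

$$
f_{-\theta}(v-\theta)=f_\theta(v),\qquad
\int\Big\{\sqrt{f_\theta(v-e)}-\sqrt{f_\theta(v)}\Big\}^2dv\le24e^2. \tag{15}
$$

For the inequality, $\sqrt{f_\theta}$ is Lipschitz, and its squared derivative is bounded by the sum of those of $\sqrt f$ and $\sqrt{f(\cdot-\theta)}$.

Finally, $f_\theta=(1-p_\theta)f+p_\theta\widetilde f_\theta$ for a density $\widetilde f_\theta$ on $[-1,1]$, where $p_\theta=\omega_\theta/(1+\omega_\theta)\le3|\theta|$.

*Step 4: Realize the densities by a stationary field.* Let $\theta(h)$ be even with $|\theta(h)|\le\rho(|h|)/3$. We construct a law in $\mathcal P$ under which the $u_{ij}$ are independent with densities $f_{\theta(s_j-s_i)}$.

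Let $Z(s)=(Y_{s,h})_{h\ne0}$ be a sequence of uniform labels. Independently for each unordered pair of sites $\{s,t\}$, generate $(Y_{s,t-s},Y_{t,s-t})$ as follows. With probability $p_{\theta(t-s)}$, the two labels equal one common uniform draw. Otherwise, they are independent uniforms.

The field is stationary. For disjoint $A$ and $B$, the law of $(Z_A,Z_B)$ factors over pairs of sites. It differs from the product of its marginals only in factors joining $A$ to $B$. The total variation distance is thus at most

$$
\sum_{s\in A,\ t\in B}p_{\theta(t-s)}\le|A||B|\,\rho(\operatorname{dist}(A,B)).
$$

Using a uniform shock $\varepsilon$ and quantile functions, let $U(z,z',\varepsilon)$ have density $\widetilde f_{\theta(h)}$ if $h$ is the unique vector with $z_h=z'_{-h}$. In all other cases, give it density $f$. This kernel is symmetric because $\theta$ is even.

For distinct sites $s,t$, a match almost surely occurs only at $h=t-s$, and only when that pair received a common label. These events are independent across dyads. This gives the required law.

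*Step 5: Compare two models.* Take $(t,c,m)$ attaining (8), with residual array $e$, and let $0<\eta\le1/3$. Define two models:

- In the first, $\beta=0$, $\alpha_i=0$, and $\theta=\eta m$.
- In the second, $\beta=\eta t$, $\alpha_i=-\eta c_i$, and $\theta=-\eta m$.

By the identity in (15), the outcomes are independent with respective densities

$$
f_{\eta m(s_j-s_i)}(v)\qquad\text{and}\qquad f_{\eta m(s_j-s_i)}(v-\eta e_{ij}).
$$

Squared Hellinger distance is subadditive over products. The inequality in (15) therefore bounds the total variation distance between the data laws by $\sqrt{24}\,\eta\le5\eta$. The targets differ by $\eta\delta_n$.

Take $\eta=1/10$. Every estimator errs by at least $\eta\delta_n/2$ with probability at least $1/4$ in one of the models. This proves the risk bound.

For intervals, take $\eta=(1-2\alpha)/10$. In the first model, a valid interval contains both targets with probability at least $1-2\alpha-5\eta=(1-2\alpha)/2$. Its expected length is at least $(1-2\alpha)^2\delta_n/20$. ∎

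### A.5 Proof of Corollary 1

We use $p=0$ to denote log distance.

*Step 1: Construct weights.* Let $h$ have positive coordinates with $|h|\le N/6$, and let $s\in\{1,\ldots,\lfloor N/2\rfloor\}^2$. Assign weight $+1$ to the dyads $\{s,s+h\}$ and $\{s+2h,s+3h\}$. Assign weight $-1$ to $\{s,s+2h\}$ and $\{s+h,s+3h\}$. Summing over $s$ gives an array $v^h$ with zero row sums and entries bounded by two. It satisfies

$$
\sum_{i<j}v^h_{ij}x_{ij}=c_p\lfloor N/2\rfloor^2|h|^{-p},
$$

where $c_p=2(1-2^{-p})$ for $p>0$ and $c_0=-2\log2$.

Sum over these $h$ with $|h|\ge D$, and set

$$
v=\sum_h|h|^{-p}v^h,\qquad A=\sum_h|h|^{-2p}.
$$

Each dyad is in the support of at most two of the $v^h$. Thus $\sum v_{ij}^2\le CnA$ and $\sum|v_{ij}|\rho(d_{ij})\le CnD^{2-p-\mathfrak d}$. Normalizing $v$ to be feasible gives

$$
\delta_n\le C\{(nA)^{-1/2}+D^{2-p-\mathfrak d}/A\}.
$$

For $p<\mathfrak d$, take $D=N^{1/(\mathfrak d-1)}$. Since $A\ge cD^{2-2p}$, the second term is at most a constant times the first. The order of $A$ is $N^{2-2p}$, $\log N$, or $D^{2-2p}$ according as $p<1$, $p=1$, or $p>1$. For $p\ge\mathfrak d$, take $D=1$. These choices give all the upper bounds.

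*Step 2: Bound (8) from below.* For $p\le1$, take $m=0$ and $t=(\sum_{i<j}x_{ij}^2)^{-1/2}$, writing log distance as $\log(d_{ij}/N)$.

For $1<p<\mathfrak d$, take $t=cD^{p-\mathfrak d}$ and $m(h)=t|h|^{-p}\mathbf 1\{|h|\le D\}$, with $D=N^{1/(\mathfrak d-1)}$. For small $c$, this function belongs to $\mathcal M$, and the residual sum of squares is at most $Ct^2nD^{2-2p}=Cc^2\le1$.

For $p\ge\mathfrak d$, take $t=2^{-\mathfrak d}$ and $m(h)=t|h|^{-p}$.

*Step 3: Bound the least squares bias.* In Step 4 of Section A.4, let $\theta$ be a small positive constant on $|h|=1$ and zero elsewhere. Independent nodes almost surely share no label, so $\mu=0$, $\gamma=0$, and $m=\theta/2$. Equation (10) gives the result for log distance.

For $p>0$, the row averages of $d_{ij}^{-p}$ vanish uniformly. Hence $\ddot x_{ij}\to1$ uniformly over nearest neighbors. The bias is at least $cn/\sum_{i<j}d_{ij}^{-2p}$, which has the stated orders. ∎

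## Appendix B: Technical Lemmas

### B.1 Moment and design bounds

Call a symmetric kernel $\psi$ *canonical* if $\int\psi(z,z')\,dF(z')=0$ for every $z$. Write $\psi_{ij}=\psi(Z_i,Z_j)$, and let $\|\psi\|_2$ be its norm in $L^2(F\otimes F)$.

**Lemma 1 (Weighted dyadic sums).** *Suppose Assumptions 1–2 hold. Let $\psi$ be canonical with $|\psi|\le8$, and let $w$ be deterministic. The constants below depend only on $(C_0,\mathfrak d)$.*

*(i) We have $|E\psi_{ij}|\le C\rho(d_{ij})$ and $\operatorname{Var}(n^{-1}\sum_{i\ne j}w_{ij}\psi_{ij})\le C\|w\|_n^2$. Also, $\operatorname{Var}T_n(w)\le C\|w\|_n^2$.*

*(ii) For any sequence of arrays bounded by one and any $t\ge1$,*

$$
\limsup_n\operatorname{Var}\Big(n^{-1}\sum_{i\ne j}w_{ij}\psi_{ij}\Big)\le C(t^4\|\psi\|_2+t^{4-\mathfrak d}).
$$

*(iii) If $w$ and a symmetric kernel $\varsigma$ are bounded by one, then*

$$
E\Big[n^{-2}\sum_{i\ne j}w_{ij}\Big\{\varsigma(Z_i,Z_j)-\iint\varsigma\,dF\,dF\Big\}\Big]^2\le C/n.
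$$

*Proof.* Decoupling $i$ and $j$ gives the mean bound. For two dyads, let

$$
D=\max\{\operatorname{dist}(k,\{i,j\}),\operatorname{dist}(l,\{i,j\})\}.
$$

We claim that $|\operatorname{Cov}(\psi_{ij},\psi_{kl})|\le C\rho(D)$. This is immediate if $D=0$. Otherwise, suppose the maximum is attained at $l$.

If $d_{kl}\ge D/2$, decouple $l$ from $\{i,j,k\}$. Since $\psi$ is canonical, both $E[\psi_{ij}\psi_{kl}]$ and $E\psi_{kl}$ are $O(\rho(D))$. If $d_{kl}<D/2$, the two dyads are more than $D/2$ apart, and we decouple them. This proves the claim.

For fixed $(i,j)$, at most $C(1+t)^4$ dyads have $D\le t$. Summing over $2^r\le D<2^{r+1}$ and using $\mathfrak d>4$ gives

$$
\sum_{k<l}|\operatorname{Cov}(\psi_{ij},\psi_{kl})|\le C.
$$

The variance bound follows from $2|w_{ij}w_{kl}|\le w_{ij}^2+w_{kl}^2$. Since $|\xi|\le4$ and the $\zeta_{ij}$ are bounded, conditionally independent, and conditionally centered, it also holds for $T_n(w)$.

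For (ii), pairs of dyads with $D>t$ contribute at most $Ct^{4-\mathfrak d}$. For the others, Cauchy-Schwarz and decoupling give

$$
|\operatorname{Cov}(\psi_{ij},\psi_{kl})|\le8(E\psi_{ij}^2)^{1/2}\le C\{\|\psi\|_2+\rho(d_{ij})^{1/2}\}.
$$

There are at most $Ct^4$ such terms for each $(i,j)$, and the average of $\rho(d_{ij})^{1/2}$ tends to zero.

For (iii), decompose the centered kernel into two node projections and a canonical kernel. The projections give an average of bounded centered node variables, with second moment $O(n^{-1})$ by decoupling. By (i), the canonical part has second moment $O(n^{-2})$. ∎

**Lemma 2 (Within-transformed regressors).** *Under Assumption 3, $\ddot x\to x_\infty^\circ$ in $L^2$ and $\max|\ddot x_{ij}|\le CH_n$. The regressor $x_{ij}=\log(d_{ij}/N)$ satisfies that assumption. Its row averages are uniformly bounded, $\max_i\sum_j\ddot x_{ij}^2\le Cn$, and $Q_n-Q=O(N^{-1}\log N)$.*

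*Proof.* The maximum bound follows from (2). Let $\bar x_i=x_{i+}/n$ and $\bar x=x_{++}/n^2$. The doubly centered step function equals $x_{ij}-\bar x_i-\bar x_j+\bar x$. It differs from $\ddot x$ by at most $C(|\bar x_i|+|\bar x_j|+|\bar x|)/n$ off the diagonal, and by at most $2|\bar x_i|+|\bar x|$ on it. Double centering is an $L^2$ contraction, so

$$
\|\ddot x-x_\infty^\circ\|\le\|x-x_\infty\|+Cn^{-1/2}\|x\|.
$$

For log distance, take $x_\infty(s,t)=\log|s-t|$. Cell pairs with $d_{ij}\le3$, including diagonal pairs, contribute $O(N^{-2}\log^2N)$ to $\|x-x_\infty\|^2$. On the others, the difference is at most $C/d_{ij}$, giving a contribution $O(N^{-2}\log N)$. This proves the rate for $Q_n$.

The marginals of $x_\infty$ are bounded, whereas $x_\infty$ is essentially unbounded. Hence $Q>0$. The remaining claims follow from (2) and

$$
\sum_{j\ne i}\log^2(d_{ij}/N)\le C\sum_{r=1}^{2N}r\{1+\log^2(r/N)\}\le Cn.\qquad∎
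$$

### B.2 Limit theory

Call a uniformly bounded sequence of functions $\phi_n:\Lambda_n\to\mathbb R$ *regular* if, for each fixed $h$,

$$
n^{-1}\sum_{s:\ s,s+h\in\Lambda_n}|\phi_n(s+h)-\phi_n(s)|\to0.
$$

**Lemma 3 (Weighted node sums).** *Suppose Assumption 2 holds. Let $\phi_{n1},\ldots,\phi_{nJ}$ be regular, with $n^{-1}\sum_s\phi_{nj}(s)\phi_{nj'}(s)\to\mathbf 1\{j=j'\}$. For a bounded centered vector function $f$, the sums*

$$
F_{nj}=n^{-1/2}\sum_s\phi_{nj}(s)f(Z(s))
$$

*converge jointly to independent $N(0,\Omega_f)$ vectors. Their covariance matrices also converge.*

*Proof.* Grouping by displacement gives

$$
E[F_{nj}F_{nj'}^\top]=\sum_h\Big\{n^{-1}\sum_{s:\ s,s+h\in\Lambda_n}\phi_{nj}(s)\phi_{nj'}(s+h)\Big\}E[f(Z(0))f(Z(h))^\top].
$$

Regularity and dominated convergence give the covariance limits.

Any linear combination has the form $n^{-1/2}\sum_iX_i$, where $X_i$ is a bounded centered function of $Z_i$. Use auxiliary tiles with $N^{4/\mathfrak d}\ll\Delta\ll b\ll N$. Nodes outside the cores contribute $o(1)$ in mean square. Covariances between different cores contribute at most $C\sum_{|h|\ge\Delta}\rho(|h|)=o(1)$ to the variance. By (F2), we may replace the core sums by independent copies.

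It remains to verify Lyapunov's condition. For four indices in one core, let $D$ be the largest distance from one index to the nearest of the other three. Decoupling bounds the corresponding fourth moment by $C\rho(D)$.

If $D\le t$, linking indices within distance $t$ produces either two pairs or one connected group. In either case, two indices may be chosen freely, and each of the other two lies within $3t$ of a chosen one. There are thus at most $Cb^4(1+t)^4$ such quadruples. Since $\mathfrak d>4$, each core sum has fourth moment at most $Cb^4$. The Lyapunov sum is $O(b^2/n)\to0$. ∎

**Lemma 4 (Joint limit under tile permutations).** *Let $w_n\to g$ and $w_n'\to g'$ in $L^2(I\times I)$, where the symmetric kernels $g,g'$ have zero marginals. Let $\pi_0$ be the identity and $\pi_1,\ldots,\pi_R$ independent uniform tile permutations, with $b\to\infty$ and $b/N\to0$.*

*(i) For $r\ge1$, $\langle w_n^{\pi_r},w_n'\rangle_n\to^P0$.*

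*(ii) Under Assumptions 1–2, $\xi$ determines a symmetric element $\Xi\in\mathcal H\otimes\mathcal H$. The variables $T_n(w_n^{\pi_r})-\mathcal B_n(w_n^{\pi_r})$, $r=0,\ldots,R$, converge jointly to independent copies of (7), where the $\lambda_l$ are the eigenvalues of $\Xi$.*

*Proof. Step 1: Define the long-run interaction.* Choose increasing finite partitions generating the sigma field of the node space. Let $\xi_M$ be the $F\otimes F$ average of $\xi$ on each pair of cells, set to zero on null cells. These kernels are canonical and bounded by four. Martingale convergence gives $\|\xi-\xi_M\|_2\to0$. Each has the form $f(z)^\top Bf(z')$, where $f$ consists of centered cell indicators.

Let $Z'$ be an independent copy of the field. For $\psi=\xi_M-\xi_{M'}$, expanding the finite sums gives

$$
\|\psi\|_{\mathcal H\otimes\mathcal H}^2=\sum_{h,h'}E[\psi(Z(0),Z'(0))\,\psi(Z(h),Z'(h'))].
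$$

Each term is bounded in absolute value by $\|\psi\|_2^2$. Decoupling within the field with the larger displacement also bounds it by $C\rho(\max\{|h|,|h'|\})$. Hence, for every $t\ge1$,

$$
\|\psi\|_{\mathcal H\otimes\mathcal H}^2\le C(t^4\|\psi\|_2^2+t^{4-\mathfrak d}).
$$

Thus $\xi_M$ converges in $\mathcal H\otimes\mathcal H$ to a limit $\Xi$. The same bound shows that the limit does not depend on the partitions.

The series in (7) is the diagonal form of the double Wiener-Itô integral of $g\otimes\Xi$ on $L^2(I)\otimes\mathcal H$. That integral is linear in its symmetric argument and has variance twice the argument's squared norm (Janson, 1997). The law of $W$ is therefore continuous in $(g,\Xi)$.

*Step 2: Reduce to step kernels.* Averaging $g$ over a fine square grid approximates it in $L^2$ and preserves zero marginals. Permutations preserve $\|\cdot\|_n$. By Cauchy-Schwarz, Lemma 1(i), and Step 1, it suffices to treat

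$$
g=\sum_{j=1}^J\tau_j\,\phi_j\otimes\phi_j,
$$

where the $\phi_j$ are orthonormal, have mean zero, and are constant on the cells of a fixed grid. We may take $w_n$ to be $g$ evaluated at the centers of the node cells. The same reduction applies to $g'$. Write $\phi_j(i)$ for the value at node $i$.

*Step 3: Show that permutations make the eigenfunctions orthogonal.* Let $\phi$ and $\phi'$ be two such mean-zero step functions. Index a tiled node by its tile $t\in\{1,\ldots,J_n\}$ and its position $v$ within the tile. Apart from an $o(1)$ term,

$$
n^{-1}\sum_i\phi(i)\phi'(\pi(i))=J_n^{-1}\sum_tA_{t,\pi(t)},\qquad
A_{t,t'}=b^{-2}\sum_v\phi(t,v)\phi'(t',v).
$$

The function $\phi$ is constant on all but $o(J_n)$ tiles. Hence $J_n^{-1}\sum_t\phi(t,v)\to\int\phi=0$ uniformly in $v$, and the displayed average has mean tending to zero. Hoeffding's (1951) variance formula gives

$$
\operatorname{Var}\Big(\sum_tA_{t,\pi(t)}\Big)\le\frac1{J_n-1}\sum_{t,t'}A_{t,t'}^2\le CJ_n.
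$$

The average therefore tends to zero in probability. Inner products between rank-one arrays are squares of such averages, up to $O(n^{-1})$ diagonal terms. This proves (i).

For $r\ne r'$, the permutation $\pi_r\pi_{r'}^{-1}$ is uniform. The whole family $\{\phi_j\circ\pi_r\}$ is thus asymptotically orthonormal in probability. By (F1), it is regular for every sequence of permutations. Conditioning on the permutations, it suffices to prove (ii) along deterministic sequences for which the family is asymptotically orthonormal.

*Step 4: Treat the interaction.* First replace $\xi$ by $\xi_M=f^\top Bf$, and write $f_i=f(Z_i)$. For $\phi=\phi_j\circ\pi_r$,

$$
\frac1n\sum_{i\ne i'}\phi(i)\phi(i')f_i^\top Bf_{i'}
=F_{jr}^\top BF_{jr}-\frac1n\sum_i\phi(i)^2f_i^\top Bf_i,
$$

where $F_{jr}=n^{-1/2}\sum_i\phi(i)f_i$. The last average has variance $O(n^{-1})$.

By Lemma 3, the centered left sides converge jointly over $(j,r)$ to independent copies of $G^\top BG-\operatorname{tr}(B\Omega_f)$, where $G\sim N(0,\Omega_f)$. Multiplying by $\tau_j$ and summing over $j$ gives the series in (7) for $\xi_M$. Lemma 1(ii), applied to $\xi-\xi_M$, and Step 1 allow us to let $M\to\infty$.

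*Step 5: Add the dyad shocks.* For fixed numbers $c_r$, put $v=\sum_rc_rw_n^{\pi_r}$. This array is bounded, and $\|v\|_n^2\to\|g\|^2\sum_rc_r^2$. Given the field, $(2/n)\sum_{i<j}v_{ij}\zeta_{ij}$ is a sum of independent centered terms bounded by $C/n$. By Lemma 1(iii), its conditional variance converges in probability to $2\sigma^2\|g\|^2\sum_rc_r^2$.

Its conditional characteristic function therefore converges in $L^1$ to the corresponding nonrandom Gaussian characteristic function. The interaction terms are functions of the field. The shock limits are consequently independent of the interaction limits and of one another, which proves (ii). ∎
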